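# Statistical Error Bounds for GANs Beyond Uniform Convergence: The KL Objective Escapes the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing error bounds for $(f,\Gamma)$-GANs contain the Rademacher complexity of the discriminator space $\Gamma$. For Lipschitz discriminators they require a number of data points that is exponential in the intrinsic dimension. We show that for the Kullback–Leibler (KL) objective this term can be removed. The empirical divergence is heavily biased, but at every sample size the bias is nearly the same for all generators. Consequently, a GAN trained against all bounded Lipschitz functions learns a $p$-parameter generator to squared bounded-Lipschitz error $O(p\log(nd)/n)$. The generators need not have densities. The data may have arbitrarily heavy polynomial tails, lie on a manifold, or be produced by a ReLU network. We also prove a converse. Within a class that includes the Jensen–Shannon and $\alpha$-divergences, every other $f$ needs $e^{\Omega(d)}$ data points to choose between two generators, however it is tuned. The same holds for Wasserstein GAN and for every reverse GAN. The KL objective moves the exponential cost from the data to the generator samples, where we show it is unavoidable.

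## 1 Introduction

A generative adversarial network (GAN) fits a generator distribution $P_\theta=(\Phi_\theta)_\#P_Z$ to a data distribution $Q$ on $\mathbb R^d$ by playing against a space $\Gamma$ of discriminators. A linear objective gives the integral probability metric (IPM) $d_\Gamma(Q,P)=\sup_{h\in\Gamma}\{E_Q[h]-E_P[h]\}$. Given a convex $f$ with $f(1)=0$, the $(f,\Gamma)$-divergence of Birrell et al. (2022) uses a nonlinear objective:

$$D_f^\Gamma(Q\|P)=\sup_{h\in\Gamma}\{E_Q[h]-\Lambda_f^P[h]\},\qquad \Lambda_f^P[h]=\inf_{\nu\in\mathbb R}\{\nu+E_P[f^*(h-\nu)]\}.\tag{1}$$

The $(f,\Gamma)$-GAN minimizes $D_f^\Gamma(Q_n\|P_{\theta,m})$, where $Q_n$ and $P_{\theta,m}$ are the empirical measures of $n$ data points and $m$ generator samples. The reverse GAN exchanges the two arguments.

Birrell (2025, Theorem 3.7) proved finite-sample error bounds for these estimators. That paper observes that one can take $m\gg n$. In this regime its bound is governed by the Rademacher complexity $\mathcal R_{\Gamma,Q,n}$ and essentially equals the bound for the IPM. This leaves open whether nonlinearity has any statistical benefit, and whether the choice of $f$ or the order of the arguments matters.

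It also leaves in place the dilemma raised by Arora et al. (2017). Small discriminator spaces can miss large differences between distributions, while for Lipschitz discriminators the empirical divergence is inaccurate until $n$ is exponentially large.

We show that the choice of objective decides between polynomial and exponential sample complexity. Let $\Gamma_{L,B}$ be the set of $L$-Lipschitz functions $\mathbb R^d\to[0,B]$. For the KL objective $f(t)=t\log t$ we write

$$D^{L,B}(Q\|P)=\sup_{h\in\Gamma_{L,B}}\{E_Q[h]-\Lambda^P[h]\},\qquad \Lambda^P[h]=\log E_P[e^h].$$

We write $d_{BL}=d_{\Gamma_{1,1}}$ for the bounded-Lipschitz metric. It equals the 1-Wasserstein metric $W_1$ on sets of diameter at most one.

### 1.1 Summary of Results

Our upper bounds apply to *$(K,a)$-regular* data distributions (Definition 3.6). These include:

- densities of bounded variation with tails of any polynomial order $a>0$;
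- positive Lipschitz densities on closed manifolds;
- distributions on separated sets;
- images of the uniform distribution on a cube under ReLU networks.

Set $B=(4+1/a)d\log L$, and let $L$ exceed a fixed polynomial in $K$, $d$ and $1/a$. The central result, Theorem 2.8, gives numbers $b_n$ such that **for every $n\geq1$ and every distribution $P$**,

$$D^{L^{3/4},B/2}(Q\|P)\;\le\;\mathbb E\big[D^{L,B}(Q_n\|P)\big]-b_n\;\le\;D^{L,B}(Q\|P)+12BL^{-1/4}.\tag{2}$$

The bias $b_n$ can be of order $B$. Since it does not depend on $P$, it does not affect training. This yields a concentration inequality for the GAN estimator $\hat\theta$ with no discriminator complexity term on the data side (Theorem 3.3).

When $L$ also grows polynomially with $n$, we obtain the fast rate

$$\mathbb E\big[d_{BL}(Q,P_{\hat\theta})^2\big]\le\inf_{\theta}D^{L,B}(Q\|P_\theta)+\frac{2\log N+22}{n}+\mathbb E[\mathcal E];\tag{3}$$

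see Theorem 3.4 and Corollary 3.8. Here $N$ is a covering number of the generator class alone. The term $\mathcal E$ collects the errors from optimization, discriminator approximation and generator sampling, all of which can be reduced without more data. In this regime $\mathcal R_{\Gamma,Q,n}$ is close to its maximal value $B/2$ whenever $Q$ has no atoms.

Theorem 4.1 is the converse. Take two generators, one of which equals $Q$. Then (3) shows that the KL objective succeeds with a number of data points independent of $d$. Every other objective in our class can fail with constant probability for $n$ as large as $e^{cd}$, whatever the values of $L$, $B$ and $m$.

### 1.2 Comparison with Earlier Generalization Bounds

1. For Lipschitz or Hölder discriminators, the bounds of Huang et al. (2022), Kunkel and Trabs (2024), Chen et al. (2024) and Birrell (2025) rest on uniform convergence over $\Gamma$. Their exponents deteriorate with the dimension.

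2. Bai et al. (2019) obtain polynomial sample complexity by designing a small discriminator space for each generator family, such as Gaussians or invertible networks. Kaji et al. (2023) obtain parametric efficiency when the discriminator estimates the likelihood ratio well. Our discriminator space does not depend on the generator class, and it is allowed to overfit completely.

3. Links with maximum likelihood are known for linear KL-GANs (Liu and Chaudhuri, 2018) and for entropic optimal transport (Rigollet and Weed, 2018; Balaji et al., 2019). Chae et al. (2023) treat singular data by a likelihood method with added noise. A smoothed likelihood also appears in our proof of (3). The inequality (2) uses no reduction to a likelihood, holds for all $n$ at a fixed $L$, and needs no added noise.

4. The failure of the empirical Wasserstein GAN in high dimension is known (Feizi et al., 2020; Stanczuk et al., 2021). Theorem 4.1 adds the nonlinear objectives, uniformly over their tuning.

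Several ingredients come from information theory. Constraining the output law of a rate–distortion problem is studied by Blau and Michaeli (2019). Subtractive dithering is classical (Ziv, 1985), and Li et al. (2010) used it to preserve a source distribution. Lemma 2.10 uses the optimality condition of Csiszár (1974) in the manner of Li and Barron (1999).

## 2 Properties of the Expected Empirical Divergence

This section establishes (2). The lemmas are proved in Appendix A. We write $\mathrm{TV}\in[0,1]$ for total variation distance, $I$ for mutual information and $H$ for Shannon entropy.

Let $\rho_{L,B}(x,y)=\min\{L|x-y|,B\}$. Up to additive constants, $\Gamma_{L,B}$ is the set of 1-Lipschitz functions for this metric. The infimal convolution formula (Dupuis and Mao, 2022; Birrell et al., 2022, Theorem 2.15) and Kantorovich–Rubinstein duality give

$$D^{L,B}(\mu\|P)=\inf\big\{\mathbb E[\rho_{L,B}(X,Y)]+\mathrm{KL}(\mathrm{law}(Y)\|P)\big\},\tag{4}$$

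where the infimum is over pairs $(X,Y)$ with $X\sim\mu$.

By its definition, $D^{L,B}$ takes values in $[0,B]$ and is nondecreasing in $L$ and $B$. It also satisfies

$$|D^{L,B}(\mu\|P)-D^{L,B}(\mu'\|P)|\le B\,\mathrm{TV}(\mu,\mu'),\qquad D^{sL,sB}\ge sD^{L,B}\quad(0\le s\le1).\tag{5}$$

The second inequality holds because the objective is concave in $h$ and vanishes at $h=0$.

The first lemma is a chain rule for the KL objective.

**Lemma 2.1.** For $g\in\Gamma_{L_1,B_1}$ let $dP^g=e^{g-\Lambda^P[g]}dP$. Then

$$D^{L_1+L_2,B_1+B_2}(\mu\|P)\ge E_\mu[g]-\Lambda^P[g]+D^{L_2,B_2}(\mu\|P^g).$$

Next we express the smallest possible expected loss,

$$F_n(L,B)=\inf_P\mathbb E\big[D^{L,B}(Q_n\|P)\big],$$

as a rate–distortion problem. Here $P$ ranges over all distributions on $\mathbb R^d$.

**Definition 2.2.** An *$n$-scheme* is a random triple $(\mathbf X,J,Y)$, where $\mathbf X=(X_1,\dots,X_n)\sim Q^n$, the index $J$ is uniform on $\{1,\dots,n\}$ and independent of $\mathbf X$, and $Y\in\mathbb R^d$ is arbitrary. Its *cost* is

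$$c_{L,B}=\mathbb E[\rho_{L,B}(X_J,Y)]+I(\mathbf X;Y).$$

**Lemma 2.3.** For every $n$-scheme and every $P$,

$$\mathbb E\big[D^{L,B}(Q_n\|P)\big]\le c_{L,B}+D^{L,B}(\mathrm{law}(Y)\|P).\tag{6}$$

Moreover, $F_n(L,B)$ is the infimum of $c_{L,B}$ over all $n$-schemes.

In view of (6), we want a nearly optimal scheme whose output law is close to $Q$. The following property allows us to build one.

**Definition 2.4.** Let $X\sim Q$ and $V\sim\mathcal N(0,\sigma^2I_d)$ be independent. A Borel map $\Pi:\mathbb R^d\to\mathbb R^d$ is a *$(\delta,\sigma)$-dither* for $Q$ if:

1. $\mathbb E[\mathrm{TV}(Q^{(V)},Q)]\le\delta$, where $Q^{(v)}$ is the law of $\Pi(X+v)$.
2. With probability at least $1-\delta$, the map $\Pi$ is $(1+\delta)$-Lipschitz on the open ball of radius $\sigma$ about $X+V$.

For a smooth density, $\Pi$ can be the identity. For a manifold, it can be the nearest-point projection. The map is used only in the analysis.

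**Assumption 2.5.** We have $0<\delta\le1/10$, and:

1. $Q$ has a $(\delta,\sigma)$-dither, and $L\ge\max\{B/(\delta\sigma),\,2/\delta\}$.
2. Some union of $M$ balls of radius $1/L$ has $Q$-measure at least $1-\delta$, and $B\ge2\log(eM/\delta^2)$.

In particular $B>11$. We define

$$b_n=F_n\big((1-\delta)L,\,B/2\big).$$

**Lemma 2.6.** Under Assumption 2.5, for every $n$,

$$F_n(L,B)\le F_n(L,B/2)+\tfrac32B\delta\le b_n+2B\delta.$$

**Lemma 2.7.** Under Assumption 2.5, for every $n$ there is an $n$-scheme with

$$c_{L,B}\le b_n+6B\delta,\qquad \mathrm{TV}(\mathrm{law}(Y),Q)\le6\delta,\qquad \mathbb P(|X_J-Y|>2B/L)\le6\delta.$$

**Theorem 2.8 (The Bias Is Nearly Independent of the Generator).** Under Assumption 2.5, for every $n\ge1$ and every distribution $P$,

$$D^{\delta L,B/2}(Q\|P)\le\mathbb E\big[D^{L,B}(Q_n\|P)\big]-b_n\le D^{L,B}(Q\|P)+12B\delta.$$

*Proof.* Fix $g\in\Gamma_{\delta L,B/2}$, apply Lemma 2.1 with $\mu=Q_n$, and take expectations. Since $P^g$ is not random,

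$$\mathbb E\big[D^{L,B}(Q_n\|P)\big]\ge E_Q[g]-\Lambda^P[g]+b_n.$$

Maximizing over $g$ gives the first inequality. For the second, insert the scheme of Lemma 2.7 into (6) and use (5). ∎

The fast rate requires two further estimates.

**Lemma 2.9.** Suppose Assumption 2.5 holds and that, for independent $X,X'\sim Q$,

$$n\,\mathbb P\big(0<|X-X'|\le4B/L\big)\le\delta.\tag{7}$$

Then for every $P$,

$$\mathbb E\big[D^{L,B}(Q_n\|P)+H(Q_n)\big]\le b_1+D^{L,B}(Q\|P)+14B\delta+7\delta\log n.$$

**Lemma 2.10.** Let $u_P(x)=\int e^{-\rho_{(1-\delta)L,B/2}(x,y)}\,P(dy)$. Then

$$D^{(1-\delta)L,B/2}(Q_n\|P)+H(Q_n)\ge-E_{Q_n}[\log u_P].$$

Moreover, there is a continuous $u^\circ:\mathbb R^d\to[e^{-B/2},1]$ such that $-E_Q[\log u^\circ]=b_1$ and $E_Q[u_P/u^\circ]\le1$ for every $P$.

## 3 Error Bounds for the KL Objective

### 3.1 Error Decomposition

**Assumption 3.1.** Let $\widetilde\Gamma\subset\Gamma_{L,B}$ be nonempty and let $f(t)=t\log t$. The estimator $\hat\theta$ satisfies

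$$D_f^{\widetilde\Gamma}(Q_n\|P_{\hat\theta,m})\le\inf_{\theta\in\Theta}D_f^{\widetilde\Gamma}(Q_n\|P_{\theta,m})+\epsilon_{opt}.$$

We allow $m=\infty$, with $P_{\theta,\infty}=P_\theta$. The estimator and the suprema below are assumed measurable.

Define

$$\epsilon_{approx}=\sup_{h\in\Gamma_{L,B}}\inf_{\tilde h\in\widetilde\Gamma}\|h-\tilde h\|_\infty,\qquad \epsilon_m=\sup_{\theta\in\Theta,\,h\in\Gamma_{L,B}}\big|\Lambda^{P_{\theta,m}}[h]-\Lambda^{P_\theta}[h]\big|,$$

and set $\mathcal E=\epsilon_{opt}+2\epsilon_{approx}+2\epsilon_m$. The uniform norm may be taken over any set that carries $Q$ and all the $P_\theta$. The size of $\widetilde\Gamma$ will not enter our bounds, so an arbitrarily large discriminator network may be used.

Let $P_1,\dots,P_N$ be a $\delta$-net of $\{P_\theta:\theta\in\Theta\}$ for the metric

$$\mathsf d(P,P')=\max\Big\{d_{BL}(P,P'),\ \sup_{h\in\Gamma_{L,B}}\big|\Lambda^P[h]-\Lambda^{P'}[h]\big|\Big\}.$$

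Let $\hat\jmath$ be the first index with $\mathsf d(P_{\hat\jmath},P_{\hat\theta})\le\delta$. Fix a generator distribution $P_*$ with $D^{L,B}(Q\|P_*)\le\inf_\theta D^{L,B}(Q\|P_\theta)+\delta$.

**Lemma 3.2.** Under Assumption 3.1,

$$D^{L,B}(Q_n\|P_{\hat\jmath})\le D^{L,B}(Q_n\|P_*)+\mathcal E+\delta.\tag{8}$$

*Proof.* The functional $\Lambda^P$ is 1-Lipschitz in the uniform norm. Hence passing from $\Gamma_{L,B}$ to $\widetilde\Gamma$ lowers the divergence by an amount in $[0,2\epsilon_{approx}]$. Passing from $P_\theta$ to $P_{\theta,m}$ changes it by at most $\epsilon_m$. Thus $\hat\theta$ minimizes $D^{L,B}(Q_n\|P_\theta)$ up to $\mathcal E$. Replacing $P_{\hat\theta}$ by $P_{\hat\jmath}$ costs at most $\delta$. ∎

### 3.2 Concentration Inequality and Fast Rate

**Theorem 3.3 (Concentration Without Discriminator Complexity).** Under Assumptions 2.5 and 3.1, for every $n\ge1$ and $\epsilon>0$,

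$$\mathbb P\Big(D^{\delta L,B/2}(Q\|P_{\hat\theta})>\inf_\theta D^{L,B}(Q\|P_\theta)+13B\delta+\mathcal E+\epsilon\Big)\le(N+1)\exp\Big(-\frac{n\epsilon^2}{2B^2}\Big).$$

*Proof.* Changing one data point changes $D^{L,B}(Q_n\|P)$ by at most $B/n$. By McDiarmid's inequality, outside an event of the stated probability, every $D^{L,B}(Q_n\|P_j)$ is at least its mean minus $\epsilon/2$, and $D^{L,B}(Q_n\|P_*)$ is at most its mean plus $\epsilon/2$. Theorem 2.8 and (8) then give

$$\begin{aligned}
D^{\delta L,B/2}(Q\|P_{\hat\theta})&\le D^{\delta L,B/2}(Q\|P_{\hat\jmath})+\delta\\
&\le D^{L,B}(Q_n\|P_{\hat\jmath})-b_n+\epsilon/2+\delta\\
&\le D^{L,B}(Q_n\|P_*)-b_n+\mathcal E+\epsilon/2+2\delta\\
&\le D^{L,B}(Q\|P_*)+12B\delta+\mathcal E+\epsilon+2\delta.
\end{aligned}$$

The choice of $P_*$ and the inequality $3\le B$ complete the proof. ∎

The divergence on the left is weaker than the one used in training, but it dominates $d_{BL}^2$. To see this, let $\phi\in\Gamma_{1,1}$ attain $\Delta=d_{BL}(Q,P)$; such a $\phi$ exists by Arzelà–Ascoli. Then $g=2\Delta\phi$ lies in $\Gamma_{\delta L,B/2}$, and Hoeffding's lemma gives $E_Q[g]-\Lambda^P[g]\ge2\Delta^2-\Delta^2/2$.

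By (4), the divergence on the right is at most $\min\{\mathrm{KL}(Q\|P_\theta),\,L\,W_1(Q,P_\theta),\,B\,\mathrm{TV}(Q,P_\theta)\}$.

**Theorem 3.4 (Fast Rate).** Under Assumptions 2.5 and 3.1 and condition (7),

$$\mathbb E\big[d_{BL}(Q,P_{\hat\theta})^2\big]\le\inf_\theta D^{L,B}(Q\|P_\theta)+\frac{2\log N}{n}+\mathbb E[\mathcal E]+15B\delta+7\delta\log n.$$

*Proof.* Let $\Delta_j=d_{BL}(Q,P_j)$, and choose $g_j=2\Delta_j\phi_j$ as above. Let $u_j$ be the function of Lemma 2.10 associated with $P_j^{g_j}$. Lemmas 2.1 and 2.10 give

$$D^{L,B}(Q_n\|P_j)+H(Q_n)\ge\Delta_j^2-E_{Q_n}[\log u^\circ]-\xi_j-\zeta_j,\tag{9}$$

where

$$\xi_j=\Delta_j^2+\Lambda^{P_j}[g_j]-E_{Q_n}[g_j],\qquad \zeta_j=E_{Q_n}[\log(u_j/u^\circ)].$$

Lemma 2.10 and independence give $\mathbb E[e^{n\zeta_j}]\le1$. Two applications of Hoeffding's lemma give

$$\frac1n\log\mathbb E[e^{n\xi_j}]\le\Delta_j^2+\Big(E_{P_j}[g_j]+\frac{\Delta_j^2}2\Big)+\Big(-E_Q[g_j]+\frac{\Delta_j^2}2\Big)=0.$$

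By Jensen's inequality, $\mathbb E[\max_j\xi_j]$ and $\mathbb E[\max_j\zeta_j]$ are therefore at most $(\log N)/n$.

Now evaluate (9) at $\hat\jmath$, apply (8), take expectations, and use Lemma 2.9 for $P_*$. The term $b_1$ cancels, leaving

$$\mathbb E[\Delta_{\hat\jmath}^2]\le D^{L,B}(Q\|P_*)+\frac{2\log N}n+\mathbb E[\mathcal E]+\delta+14B\delta+7\delta\log n.$$

Finally, use $d_{BL}(Q,P_{\hat\theta})^2\le\Delta_{\hat\jmath}^2+2\delta$, the choice of $P_*$, and $4\le B$. ∎

**Remark 3.5 (Unbounded discriminators).** Suppose $Q$ belongs to the generator class and the $M$ balls of Assumption 2.5 cover its support. Then Theorem 3.4 also holds for exact training with $m=\infty$ against *all* $L$-Lipschitz functions, with $\mathbb E[\mathcal E]$ replaced by $2\delta^2$.

Indeed, let $\ell(x)=-\log\int e^{-L|x-y|}Q(dy)$. Partitioning the support into $M$ sets of diameter at most $2/L$ gives $E_Q[e^\ell]\le e^2M$. Any $L$-Lipschitz $h$ with $E_Q[e^h]=1$ satisfies $h\le\ell$. Clipping $h$ to $[-B/2,B/2]$ shows that the unbounded loss at $Q$ exceeds $D^{L,B}(Q_n\|Q)$ by at most $e^{-B/2}+E_{Q_n}[(\ell-B/2)_+]$. Since $t_+\le e^{t-1}$, this quantity has mean at most $2\delta^2$. The unbounded loss always dominates the bounded one, so (8) holds with $P_*=Q$ and this quantity as $\mathcal E$.

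### 3.3 Bounds for Singular and Heavy-Tailed Distributions

**Definition 3.6.** Let $K\ge1$ and $a>0$. A distribution $Q$ is *$(K,a)$-regular* if:

- **(R1)** For every $\delta\in(0,1)$ it has a $(\delta,\sigma)$-dither with $\sigma\ge\delta^2/K$.
- **(R2)** For independent $X,X'\sim Q$ and all $r>0$, $\mathbb P(0<|X-X'|\le r)\le Kr$.
- **(R3)** For all $t>0$, $Q(|x|>t)\le Kt^{-a}$.

The following examples are verified in Appendix B.

**Lemma 3.7.** Conditions (R1) and (R2) hold in each of these cases.

1. $Q$ has a density $q$ of bounded variation, and $K\ge\int|\nabla q|$.
2. $Q$ is supported on an $s$-separated set, and $K\ge4\sqrt d/s$.
3. $Q$ has a positive Lipschitz density on a compact $C^2$ submanifold without boundary, and $K$ is large enough.
4. $Q$ is the image of the uniform distribution on a cube under a piecewise affine map with finitely many polyhedral pieces, and $K$ is large enough.

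**Corollary 3.8.** Let $Q$ be $(K,a)$-regular and let Assumption 3.1 hold. Take $L\ge10^4$, $B=(4+1/a)d\log L$ and $\delta=L^{-1/4}$.

1. If $L\ge(KB)^4$, then (2) and Theorem 3.3 hold for every $n$.
2. If $L\ge(nKB)^4$, then (3) holds. One such choice is $L=(10(4+1/a)nKd)^5$.

*Proof.* For part 1, condition (R1) gives $B/(\delta\sigma)\le KBL^{3/4}\le L$, and clearly $L\ge2/\delta$. By (R3), the ball of radius $L^{1/(2a)}$ has mass at least $1-\delta$. It is covered by $M\le(3L^{1+1/(2a)})^d$ balls of radius $1/L$. Hence

$$2\log(eM/\delta^2)\le2+\log L+2d\log3+(2+1/a)d\log L\le B,$$

and Assumption 2.5 holds.

For part 2, condition (R2) bounds the left side of (7) by $4nKB/L\le4L^{-3/4}\le\delta$. Also $\delta\le1/(nB)$ and $\log n\le B$, so $15B\delta+7\delta\log n\le22/n$. The stated choice of $L$ works because $\log y\le2y^{1/4}$ for $y>0$. ∎

**Corollary 3.9 (Network Generators).** In the setting of Corollary 3.8(2), suppose $\epsilon_{opt}=\epsilon_{approx}=0$. Let $\Theta$ lie in the unit ball of $\mathbb R^p$, let $P_Z$ be uniform on $[0,1]^k$, and suppose that for some $A\ge1$,

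$$|\Phi_\theta(z)-\Phi_{\theta'}(z')|\le A(|\theta-\theta'|+|z-z'|).$$

Put $T=\lceil\sqrt kAL/\delta\rceil^k$. If $m\ge12T\delta^{-2}\log(2TB/\delta)$, then

$$\mathbb E\big[d_{BL}(Q,P_{\hat\theta})^2\big]\le\inf_\theta D^{L,B}(Q\|P_\theta)+\frac{2p\log(3AL^{5/4})+23}{n}.$$

*Proof.* We have $\mathsf d(P_\theta,P_{\theta'})\le LA|\theta-\theta'|$, so we can take $N\le(3AL/\delta)^p$.

Split the latent cube into $T$ equal cubes. Every $h\circ\Phi_\theta$ oscillates by at most $\delta$ on each of them. By Chernoff's bound, with probability at least $1-2Te^{-m\delta^2/(12T)}\ge1-\delta/B$, all their empirical masses lie in $[e^{-\delta}/T,e^\delta/T]$. On that event $\epsilon_m\le2\delta$, and $\epsilon_m\le B$ always. Hence $\mathbb E[\mathcal E]\le6\delta\le1/n$, and (3) gives the claim. ∎

For a well-specified model, $d$ and $K$ thus enter the error only through a logarithm. The order $(\log N)/n$ in (3) is optimal up to a logarithm. For distributions on $p$ unit-separated points with comparable masses, $d_{BL}=\mathrm{TV}$, and the minimax squared error has order $p/n$ when $n\ge p$.

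**Remark 3.10.** For an arbitrary $Q$ satisfying (R3), one can add independent $\mathcal N(0,s^2I_d)$ noise to both data and generator samples. By Lemma 3.7(1), conditions (R1) and (R2) then hold for $K\ge\sqrt d/s$, while $d_{BL}$ changes by at most $2s\sqrt d$. Taking $s=(nd)^{-1/2}$ therefore preserves the rate in (3) with no local assumption on $Q$.

## 4 Lower Bounds for the Other Objective Functionals

Let $\mathcal F$ be the set of continuous convex functions $f:[0,\infty)\to\mathbb R$ with $f(1)=0$ that are differentiable on $(0,\infty)$, strictly convex near $1$, and of polynomial growth. It contains the KL, Jensen–Shannon and Hellinger objectives, and all $\alpha$-divergences with $\alpha>0$.

We say that $f$ is of *KL type* if $f(t)=c_1t\log t+c_2(t-1)$. In that case $D_f^{\Gamma_{L,B}}=c_1D^{L/c_1,B/c_1}$, so Section 3 applies.

**Theorem 4.1.** Fix one of the following losses:

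- **(i)** $D_f^\Gamma(Q_n\|P_{\theta,m})$, with $f\in\mathcal F$ not of KL type;
- **(ii)** $D_f^\Gamma(P_{\theta,m}\|Q_n)$, with any $f\in\mathcal F$;
- **(iii)** $d_\Gamma(Q_n,P_{\theta,m})$.

There is $c>0$, depending only on this choice, with the following property. Let $1/c\le n\le e^{cd}$ and $1\le m\le\infty$. Let $\Gamma=\Gamma_{L,B}$ with any $L>0$ and $B\in(0,\infty]$. Then there are two generators, with distributions $Q$ and $P$ supported on a $\frac12$-separated subset of the unit ball, such that $d_{BL}(Q,P)\ge c$ and, for data drawn from $Q$,

$$\mathbb P(\text{loss at }P\le\text{loss at }Q)\ge1/3.$$

If also $m\le e^{cd}$, the same conclusion holds for $D^{L,B}(Q_n\|P_{\theta,m})$, with an absolute constant $c$.

These distributions are $(8\sqrt d,1)$-regular. On the same instances, the KL objective tuned as in Corollary 3.8(2), with $m=\infty$, has mean squared error at most $24/n$.

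The reason KL is exceptional is the following characterization. The function $\chi$ below is, up to normalization, the residual adjustment function of Lindsay (1994). The lemma is analogous to the uniqueness of the logarithmic score among local proper scores (Bernardo, 1979).

**Lemma 4.2.** For $f\in\mathcal F$ put $\chi(t)=tf'(t)-f(t)$ for $t>0$, and $\chi(0)=-f(0)$. Let $\pi_\lambda$ be a Poisson variable with mean $\lambda$. If $\mathbb E[\chi(\pi_\lambda/\lambda)]=\chi(1)$ for all $\lambda>0$, then $f$ is of KL type.

For distributions on a finite set, let $\mathcal L_\kappa(P)$ denote the chosen loss at the generator $P$ when $\Gamma$ consists of all functions with values in $[0,\kappa]$. Concavity of the objective gives

$$\mathcal L_\kappa\le\mathcal L_{\kappa'}\le(\kappa'/\kappa)\mathcal L_\kappa\qquad(\kappa\le\kappa').\tag{10}$$

**Lemma 4.3.** For each loss (i)–(iii) there are $\gamma\in(0,\frac12]$ and $n_0$ with the following property. For all $n\ge n_0$, $m\ge n^3$ and $\kappa>0$, there are distributions $Q,P$ on a set of at most $2n^2$ points such that

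$$\mathrm{TV}(Q,P)\ge\gamma,\qquad \mathbb P\big(\mathcal L_\kappa(P)\le(1-\gamma)\mathcal L_\kappa(Q)\big)\ge1/2.$$

Both lemmas are proved in Appendix C.

*Proof of Theorem 4.1.* Take $\gamma$ from Lemma 4.3. For large $d$, the unit ball contains a set $S$ of at least $e^{c_\gamma d}$ points whose pairwise distances lie in $[1-\gamma,1]$. Indeed, independent uniform points on the sphere of radius $(1-\gamma/2)/\sqrt2$ have this property, by concentration and a union bound. Choose $c\le\gamma/2$ so small that $1/c\le n\le e^{cd}$ forces $d$ to be large, $n\ge n_0$ and $|S|\ge16n^6$.

Suppose first that $m\ge n^3$, and put $\kappa=\min\{L,B\}$. Every member of $\Gamma_{L,B}$ oscillates by at most $\kappa$ on $S$. Every function $S\to[0,(1-\gamma)\kappa]$ extends to a member of $\Gamma_{L,B}$. By (10) and invariance under additive constants, the loss lies between $(1-\gamma)\mathcal L_\kappa$ and $\mathcal L_\kappa$. Placing the distributions of Lemma 4.3 on $S$ proves the claim, because $d_{BL}\ge\mathrm{TV}/2$ on $S$.

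For $m<n^3$ we use a standard birthday argument; compare Gerber and Polyanskiy (2024). Let $G=2(n+m)^2$. Draw $2G$ distinct points $s_1,\dots,s_G,s_1',\dots,s_G'$ uniformly from $S$. The two generators send a uniform index $z\in\{1,\dots,G\}$ to $s_z$ and to $s'_z$. Their distributions are at $d_{BL}$-distance at least $1/2$.

With probability at least $3/4$, the $n$ data indices and the $m$ latent indices are all distinct. On that event the two generated samples are exchangeable given the data. Hence the wrong generator has no larger loss with probability at least $3/8$. Some fixed choice of the points achieves this bound.

The last argument applies to every loss and needs only $|S|\ge4(n+m)^2$. It therefore also proves the final assertion. ∎

**Remark 4.4 (A condition on $Q$ is needed).** The KL objective itself can fail when $Q$ has arbitrary structure at scale $1/L$. Let $B\ge1$ and $m=\infty$. Take the pair from Step 2 of the proof of Lemma 4.3 with $\kappa=1$; that step applies to KL as well. Place it on $S/L$, with $\gamma$ small. For $1/c\le n\le e^{cd}$, with high probability,

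$$D^{L,B}(Q_n\|P)\le D^{L,B}(Q_n\|Q)-c'$$

for an absolute constant $c'>0$. Moving a fraction $s$ of the mass of $P$ to a distant point raises its loss by at most $-\log(1-s)$. For a small constant $s$, the resulting generator still beats $Q$, and it is at $d_{BL}$-distance at least $s$ from $Q$.

## 5 Conclusion

The nonlinearity of a GAN objective can reduce its sample complexity from exponential to polynomial. With Lipschitz discriminators and regular data, the KL objective needs an amount of data determined by the generator class, even when the empirical divergence is far from its population value. Among the forward and reverse objectives built from $\mathcal F$, and the IPM, only the forward KL objective has this property.

These results concern the number of data points. The number of generator samples must be exponential in the worst case, and we have not addressed the cost of optimization. The polynomial requirements on $L$ have not been optimized.

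## References

- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.
- Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- Y. Balaji, H. Hassani, R. Chellappa, S. Feizi. Entropic GANs meet VAEs. *ICML*, 2019.
- J. M. Bernardo. Expected information as expected utility. *Ann. Statist.*, 1979.
- J. Birrell. Statistical error bounds for GANs with nonlinear objective functionals. *TMLR*, 2025. arXiv:2406.16834.
- J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022. Numbering as in arXiv:2011.05953.
- Y. Blau, T. Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. *ICML*, 2019.
- M. Chae, D. Kim, Y. Kim, L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.
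- Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Robust generative learning with Lipschitz-regularized $\alpha$-divergences allows minimal assumptions on target distributions. arXiv:2405.13962, 2024.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 2022.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- S. Feizi, F. Farnia, T. Ginart, D. Tse. Understanding GANs in the LQG setting. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.
- J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, Y. Yang. An error analysis of generative adversarial networks for learning distributions. *JMLR*, 2022.
- T. Kaji, E. Manresa, G. Pouliot. An adversarial approach to structural estimation. *Econometrica*, 2023.
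- L. Kunkel, M. Trabs. A Wasserstein perspective of Vanilla GANs. arXiv:2403.15312, 2024.
- J. Q. Li, A. R. Barron. Mixture density estimation. *NIPS*, 1999.
- M. Li, J. Klejsa, W. B. Kleijn. Distribution preserving quantization with dithering and transformation. *IEEE Signal Process. Lett.*, 2010.
- B. G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 1994.
- S. Liu, K. Chaudhuri. The inductive bias of restricted $f$-GANs. arXiv:1809.04542, 2018.
- P. Rigollet, J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.*, 2018.
- J. Stanczuk, C. Etmann, L. M. Kreusser, C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
- J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 1985.

## A Proofs of the Lemmas in Section 2

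Throughout, $\rho=\rho_{L,B}$. We use the following identity. If $\eta_U$ is the conditional law of $Y$ given $U$, then

$$\mathbb E[\mathrm{KL}(\eta_U\|P)]=I(U;Y)+\mathrm{KL}(\mathrm{law}(Y)\|P).\tag{11}$$

*Proof of Lemma 2.1.* For $h\in\Gamma_{L_2,B_2}$ we have $g+h\in\Gamma_{L_1+L_2,B_1+B_2}$ and $\Lambda^P[g+h]=\Lambda^P[g]+\Lambda^{P^g}[h]$. Maximize over $h$. ∎

*Proof of Lemma 2.3.* Take any coupling of $Y$ with a variable $Y'$. Make $Y'$ conditionally independent of $(\mathbf X,J)$ given $Y$. Given $\mathbf X$, the variable $X_J$ has law $Q_n$. Apply (4) conditionally to $(X_J,Y')$, and then use (11):

$$\begin{aligned}
\mathbb E[D^{L,B}(Q_n\|P)]&\le\mathbb E[\rho(X_J,Y')]+I(\mathbf X;Y')+\mathrm{KL}(\mathrm{law}(Y')\|P)\\
&\le c_{L,B}+\mathbb E[\rho(Y,Y')]+\mathrm{KL}(\mathrm{law}(Y')\|P).
\end{aligned}$$

The second line uses the triangle and data processing inequalities. Minimizing over the coupling gives (6). Taking $P=\mathrm{law}(Y)$ gives $F_n(L,B)\le c_{L,B}$.

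Conversely, fix $P$ and $\epsilon>0$. Partition $(\mathbb R^d)^n$ into countably many Borel sets of diameter at most $\epsilon/L$. In each set pick a point $\mathbf x$. Choose a law for $(J,Y)$, with $J$ uniform, that is $\epsilon$-optimal in (4) for the empirical measure of $\mathbf x$. Use it as the conditional law of $(J,Y)$ throughout that set.

Within a set, the transport term and the divergence each vary by at most $\epsilon$. By (11), the resulting scheme has cost at most $\mathbb E[D^{L,B}(Q_n\|P)]+3\epsilon$. ∎

*Proof of Lemma 2.6.* Let $\mathcal U$ be the union of the $M$ balls, and let $U$ be the uniform distribution on their centers. Given $P$, put $\tilde P=(1-\delta)P+\delta U$.

For $h\in\Gamma_{L,B}$, let $\bar h=h-\Lambda^{\tilde P}[h]$. Then $\bar h\le B$ and $E_{\tilde P}[e^{\bar h}]=1$. The latter forces $\bar h\le\log(M/\delta)$ at the centers, so $\bar h\le\log(eM/\delta)$ on $\mathcal U$.

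Let $h'$ be $\bar h$ clipped to $[\log\delta,\log(eM/\delta)]$. It is $L$-Lipschitz with oscillation at most $B/2$, and

$$\bar h\le h'+B1_{\mathcal U^c},\qquad E_P[e^{h'}]\le(1-\delta)^{-1}+\delta\le e^{3\delta}.$$

Maximizing over $h$ gives

$$D^{L,B}(Q_n\|\tilde P)\le D^{L,B/2}(Q_n\|P)+3\delta+BQ_n(\mathcal U^c).$$

Take expectations, use $3\le B/2$, and minimize over $P$. This proves the first inequality. The second follows from (5), which gives $D^{(1-\delta)L,B/2}\ge D^{L,B/2}-\delta B/2$. ∎

*Proof of Lemma 2.7.* Put $r=B/L$, so that $r\le\delta\sigma$. By Lemma 2.3 there is a scheme $(\mathbf X,J,Y)$ with $c_{L,B}\le F_n(L,B)+B\delta/2$. The same scheme satisfies $c_{L,B/2}\ge F_n(L,B/2)$. Hence, by Lemma 2.6,

$$\frac B2\,\mathbb P(|X_J-Y|\ge r)\le c_{L,B}-c_{L,B/2}\le2B\delta,$$

that is,

$$\mathbb P(|X_J-Y|\ge r)\le4\delta.\tag{12}$$

*Construction.* Let $\Pi$ be the dither, and let $V\sim\mathcal N(0,\sigma^2I_d)$ be independent of the scheme. Given $V$, the variables $\Pi(X_i+V)$ are i.i.d. with law $Q^{(V)}$. Using fresh independent randomness for each $i$, couple $\Pi(X_i+V)$ maximally with a variable $X_i'\sim Q$.

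Given $V$, the vector $\mathbf X'$ has law $Q^n$, so it is independent of $V$. It is also independent of $J$. With $Y'=\Pi(Y+V)$, the triple $(\mathbf X',J,Y')$ is therefore an $n$-scheme.

*Information.* Independence of $\mathbf X'$ and $V$, followed by data processing, gives

$$I(\mathbf X';Y')\le I(\mathbf X';Y',V)=I(\mathbf X';Y'\mid V)\le I(\mathbf X;Y\mid V)=I(\mathbf X;Y).$$

*Distance.* With probability at least $1-2\delta$, both $X_J'=\Pi(X_J+V)$ and $\Pi$ is $(1+\delta)$-Lipschitz on the $\sigma$-ball about $X_J+V$. If in addition $|X_J-Y|<r$, then

$$|X_J'-Y'|\le(1+\delta)|X_J-Y|\le2r.$$

Together with (12), this gives $\mathbb P(|X_J'-Y'|>2r)\le6\delta$.

When $|X_J-Y|\ge r$, the value $\rho(X_J,Y)=B$ is already maximal. Consequently $\mathbb E[\rho(X_J',Y')]\le\mathbb E[\rho(X_J,Y)]+3B\delta$. The new scheme thus costs at most $F_n(L,B)+4B\delta\le b_n+6B\delta$.

*Output law.* Two Gaussians with covariance $\sigma^2I_d$ and means at distance less than $r$ differ by at most $r/\sigma\le\delta$ in total variation. By (12), the laws of $Y+V$ and $X_J+V$ therefore differ by at most $5\delta$. Applying $\Pi$ cannot increase this distance, and the law of $\Pi(X_J+V)$ is within $\delta$ of $Q$. ∎

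*Proof of Lemma 2.9.* Take the scheme of Lemma 2.7 for sample size one, and let $W(x,\cdot)$ be its conditional output law. Form an $n$-scheme by drawing $Y$ from $W(X_J,\cdot)$. Since $Y$ depends on $\mathbf X$ only through the value $X_J$,

$$I(\mathbf X;Y)=I(X_J;Y)-\mathbb E[H(Q_n)]+H(X_J\mid\mathbf X,Y).$$

The sample value nearest to $Y$ equals $X_J$ unless $|X_J-Y|>2B/L$ or a different sample value lies within $4B/L$ of $X_J$. By Lemma 2.7 and (7), the error probability $p_e$ of this guess is at most $7\delta$. Given $\mathbf X$, the variable $X_J$ takes at most $n$ values. Fano's inequality and $\log(1/\delta)\le B/4$ give

$$H(X_J\mid\mathbf X,Y)\le p_e\log(en/p_e)\le7\delta\log(n/\delta)\le7\delta\log n+2B\delta.$$

The $n$-scheme therefore costs at most $b_1-\mathbb E[H(Q_n)]+8B\delta+7\delta\log n$. Its output law is within $6\delta$ of $Q$ in total variation. Apply (6) and (5). ∎

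*Proof of Lemma 2.10.* Write $\rho'=\rho_{(1-\delta)L,B/2}$. The Gibbs variational formula states that

$$-\log u_P(x)=\inf_\eta\{E_\eta[\rho'(x,\cdot)]+\mathrm{KL}(\eta\|P)\}.$$

Let $\mu$ be finitely supported and $X\sim\mu$. For any $Y$, identity (11) and the bound $I(X;Y)\le H(\mu)$ yield

$$\mathbb E[\rho'(X,Y)]+\mathrm{KL}(\mathrm{law}(Y)\|P)\ge-E_\mu[\log u_P]-H(\mu).$$

By (4) this proves the first claim. For a point mass $\mu$ the Gibbs formula gives equality, so $b_1=\inf_P\{-E_Q[\log u_P]\}$.

The functions $u_P$ form a convex equicontinuous family with values in $[e^{-B/2},1]$. Its closure under locally uniform convergence is convex and compact. Let $u^\circ$ maximize $E_Q[\log u]$ over this closure. The right derivative at $s=0$ of $E_Q[\log((1-s)u^\circ+su_P)]$ is nonpositive, and it equals $E_Q[u_P/u^\circ]-1$. ∎

## B Examples of Regular Distributions

*Proof of Lemma 3.7.* We repeatedly use Markov's inequality in the form

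$$\mathbb P(|V|+\sigma>t)\le2\sigma\sqrt d/t.\tag{13}$$

**1.** Let $\Pi$ be the identity. Then $\mathrm{TV}(Q^{(v)},Q)\le\frac12\int|v\cdot\nabla q|$, whose mean at $v=V$ is at most $K\sigma/2$. This gives (R1). The first coordinate of $X$ has a density bounded by $K/2$, which gives (R2).

**2.** Let $\Pi$ select a nearest support point. If $|V|+\sigma\le s/2$, then $Q^{(V)}=Q$ and $\Pi$ is constant on the $\sigma$-ball about $X+V$. Thus (13) gives (R1). Condition (R2) is immediate.

**3.** We may assume that the manifold has dimension $d^*\ge1$. Let $\tau>0$ be its reach, and let $\beta$ be the Lipschitz constant of the log-density. Let $\Pi$ be a nearest-point projection. By Federer (1959, Theorem 4.8(8)), it is $\tau/(\tau-t)$-Lipschitz on the set of points within distance $t<\tau$ of the manifold.

For $|v|\le\tau/2$, consider the self-map $x\mapsto\Pi(x+v)$ of the manifold. It is $(1+2|v|/\tau)$-Lipschitz and moves points by at most $2|v|$. It is homotopic to the identity, hence onto. The area formula gives

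$$Q\le(1+2|v|/\tau)^{d^*}e^{2\beta|v|}\,Q^{(v)}.$$

Thus $\mathrm{TV}(Q^{(v)},Q)\le2(d^*/\tau+\beta)|v|$. This bound is trivial for $|v|>\tau/2$.

The Lipschitz requirement holds when $|V|+\sigma\le\delta\tau/2$. By (13), condition (R1) holds for $K\ge4\sqrt d(d^*/\tau+\beta)$. Compactness and boundedness of the density give (R2) for large $K$.

**4.** The distribution $Q$ is a finite mixture of affine images of uniform distributions on convex polytopes. Each image is log-concave with compact support. Hence it is a point mass, or it has a bounded density of bounded variation on its affine hull. This gives (R2).

Group the components as $Q=\sum_jw_jQ_j$, with distinct affine hulls $\mathcal A_j$. Below, $C$ denotes constants depending on $Q$. For $s>0$, let $\Pi(y)$ be the orthogonal projection of $y$ onto a lowest-dimensional $\mathcal A_i$ within distance $s$ of $y$. Break ties by index, and set $\Pi(y)=y$ if there is no such subspace.

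Call $x\in\mathcal A_j$ *good* if it is more than $2s$ away from every $\mathcal A_i$ that does not contain $\mathcal A_j$. On $\mathcal A_j$, the distance to such an $\mathcal A_i$ is the norm of a nonzero affine map. The points that are not good therefore have $Q_j$-measure at most $Cs$.

Suppose $x$ is good and $|v|+\sigma\le s$. Then $\Pi$ is the orthogonal projection onto $\mathcal A_j$ throughout the $\sigma$-ball about $x+v$. In particular it is 1-Lipschitz there, and $\Pi(x+v)$ is $x$ translated by the component of $v$ parallel to $\mathcal A_j$.

By (13) and the argument of part 1, both errors in Definition 2.4 are at most $C(s+\sigma/s+\sigma)$. Taking $s=\sqrt\sigma$ gives (R1). ∎

## C Proofs of the Lemmas in Section 4

*Proof of Lemma 4.2.* Put $c_1=\chi(1)-\chi(0)$ and $\psi(t)=(\chi(t)-\chi(0))/t-c_1$. Convexity gives $\chi\ge\chi(0)$, so $\psi\ge-c_1$.

The hypothesis is equivalent to $\mathbb E[\psi((\pi_\lambda+1)/\lambda)]=0$ for all $\lambda$. With $t=1/\lambda$, this reads

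$$\psi(t)=-\sum_{j\ge1}\frac{t^{-j}}{j!}\,\psi((j+1)t).$$

Hence $\psi(t)\le c_1(e^{1/t}-1)$, and $\omega(T)=\sup_{t\ge T}|\psi(t)|$ is finite for every $T>0$. The same identity gives

$$\omega(T)\le(e^{1/T}-1)\,\omega(2T).$$

Since $e^{1/2}-1<1$ and $\omega(4)\le\omega(2)$, we get $\omega(2)=0$. Halving $T$ repeatedly then gives $\psi\equiv0$.

Thus $tf'(t)-f(t)=\chi(0)+c_1t$. Solving this equation with $f(1)=0$ yields $f(t)=c_1t\log t+\chi(0)(t-1)$. ∎

*Proof of Lemma 4.3.* We show that every $\kappa_0\in[0,\infty]$ has a neighborhood on which the claim holds for some $\gamma$ and $n_0$. Compactness of $[0,\infty]$ then finishes the proof. For $0<\kappa_0<\infty$, by (10) it suffices to find pairs $(Q,P)$ at a fixed positive total variation distance whose losses at $\kappa_0$ have strictly ordered limits.

All limits below are in probability as $n\to\infty$, uniformly in $m\ge n^3$. We use two standard facts.

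- Every nonzero mass in our examples is at least of order $n^{-2}$. By Chernoff's bound, the empirical generator measure $\hat P$ therefore satisfies $\hat P(x)/P(x)\to1$ uniformly on the support of $P$.
- Consider a set of order $n$ equiprobable points whose expected data counts tend to $\lambda$. For any $\varphi$ of polynomial growth, the average of $\varphi(nQ_n(x))$ over this set tends to $\mathbb E[\varphi(\pi_\lambda)]$. This follows from the Poisson limit for pairs of counts and Chebyshev's inequality.

Adding a multiple of $t-1$ to $f$ changes no loss, so assume $f'(1)=0$. Then $f^*(u)\ge u$, and strict convexity near $1$ gives $f^*(u)=u+o(u)$ as $u\to0$.

Let $U_1$ and $U_2$ be uniform on disjoint sets of $n$ and $n^2$ points, and put $P^w=wU_1+(1-w)U_2$. In Steps 1 and 2 we take $Q=P^{1/2}$ and $P=P^{3/4}$.

**Step 1: loss (iii), and all losses near $\kappa_0=0$.** For $0<w<1$,

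$$\mathrm{TV}(Q_n,\hat P^w)\to1-\mathbb E[\min\{\pi_{1/2},w\}]=1-w(1-e^{-1/2}).$$

This is strictly decreasing in $w$. For loss (iii) we have $\mathcal L_\kappa=\kappa\,\mathrm{TV}$, which settles every $\kappa$.

For losses (i) and (ii), any $h$ with values in $[0,\kappa]$ and any distribution $\mu$ satisfy

$$E_\mu[h]\le\Lambda_f^\mu[h]\le E_\mu[f^*(h)]\le E_\mu[h]+o(\kappa).$$

Thus $\mathcal L_\kappa/\kappa\to\mathrm{TV}$ uniformly as $\kappa\to0$, which settles a neighborhood of zero.

**Step 2: loss (i) at a fixed $\kappa\in(0,\infty)$.** For $z\in[-\kappa,0]$ define

$$f_z(t)=\sup_{z\le u\le z+\kappa}\{ut-f^*(u)\}.$$

Because $f'(1)=0$, the shift $\nu$ in (1) can be restricted to $[0,\kappa]$ (Birrell, 2025, Lemma 2.1). Therefore

$$\mathcal L_\kappa(P^w)=\sup_{z\in[-\kappa,0]}\sum_x\hat P^w(x)\,f_z\big(Q_n(x)/\hat P^w(x)\big).$$

Each $f_z$ is convex and $\kappa$-Lipschitz. It agrees with $f$ on at least a one-sided neighborhood of $1$, so it is not affine on $[0,2]$. Moreover, $f^*$ is nondecreasing and is 1-Lipschitz on $(-\infty,0]$. This gives $|f_z(t)-f_{z'}(t)|\le|z-z'|(1+t)$.

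It follows that the sum converges, uniformly in $z$, to the continuous function

$$\Psi(w,z)=w\,\mathbb E[f_z(\pi_{1/2}/w)]+(1-w)f_z(0)+\frac12\lim_{t\to\infty}\frac{f_z(t)}t.$$

The last two terms come from the unoccupied and the occupied points in the support of $U_2$.

By convexity, $w(f_z(j/w)-f_z(0))$ is nonincreasing in $w$ for each integer $j\ge0$. For $j=1$ it is strictly smaller at $w=3/4$ than at $w=1/2$, because $f_z$ is not affine on $[0,2]$. Hence $\max_z\Psi(3/4,z)<\max_z\Psi(1/2,z)$, as required.

**Step 3: loss (i) near $\kappa_0=\infty$.** By Lemma 4.2, choose $\lambda$ with $\mathbb E[\chi(\pi_\lambda/\lambda)]\ne\chi(1)$. Let $U$ be uniform on $\lfloor n/(2\lambda)\rfloor$ points, and let $x_0$ be another point. Now put $P^w=wU+(1-w)\delta_{x_0}$ and $Q=P^{1/2}$. The classical $f$-divergence satisfies

$$D_f(Q_n\|\hat P^w)\to\Psi(w)=w\,\mathbb E\Big[f\Big(\frac{\pi_\lambda}{2w\lambda}\Big)\Big]+(1-w)f\Big(\frac1{2(1-w)}\Big).$$

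Here $\frac{d}{dw}[wf(t/w)]=-\chi(t/w)$ has polynomial growth in $t$. This justifies both replacing $\hat P^w$ by $P^w$ and differentiating under the expectation. We find

$$\Psi'(1/2)=\chi(1)-\mathbb E[\chi(\pi_\lambda/\lambda)]\ne0.$$

Fix $w$ with $\Psi(w)<\Psi(1/2)$, and take $P=P^w$. For every $\kappa$ we have $\mathcal L_\kappa(P)\le D_f(Q_n\|\hat P)$.

For $\kappa\ge\kappa_1$, we bound $\mathcal L_\kappa(Q)$ from below using shifted discriminators with values in $[-\kappa_1/2,\kappa_1/2]$. This lower bound converges to

$$\frac12\,\mathbb E\Big[\sup_{|u|\le\kappa_1/2}\{u\pi_\lambda/\lambda-f^*(u)\}\Big].$$

By monotone convergence, it increases to $\Psi(1/2)$ as $\kappa_1\to\infty$. A sufficiently large $\kappa_1$ therefore settles all $\kappa\ge\kappa_1$.

**Step 4: loss (ii) for all $\kappa\ge\kappa_1$, with $\kappa_1>0$ arbitrary.** Take $Q=\frac12\delta_{x_0}+\frac12U_2$ and $P=\delta_{x_0}$, with $x_0$ outside the support of $U_2$. The discriminator equal to $0$ on the data and $\kappa$ elsewhere gives

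$$\mathcal L_\kappa(Q)\ge\kappa\big(1/2-o(1)\big).$$

Let $\eta$ be obtained from $Q_n$ by giving $x_0$ mass $1/2+s$ and rescaling the other masses. The bound $D_f^\Gamma(P\|Q_n)\le d_\Gamma(P,\eta)+D_f(\eta\|Q_n)$ (Birrell et al., 2022, Theorem 2.8) gives

$$\mathcal L_\kappa(P)\le\kappa(1/2-s)+\tfrac12f(1+2s)+\tfrac12f(1-2s)+o(1).$$

Since $f(1)=f'(1)=0$, we can fix $s>0$ so that the two $f$ terms sum to at most $\kappa_1s/2$. Then $\mathcal L_\kappa(P)/\kappa\le1/2-s/2+o(1)$ uniformly in $\kappa\ge\kappa_1$. Together with Step 1, this covers every $\kappa$ for loss (ii) and completes the proof. ∎
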